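# On Linear Identifiability of Hidden Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Roeder, Metz and Kingma showed that softmax models with the same predictions have the same final representation up to a linear map, under a condition that requires more labels than representation dimensions. Their theorem and its refinements concern the layer that enters the logits linearly. We prove exact identifiability for earlier layers, with a sharp condition on the architecture.

Let an arbitrary encoder with values in $\mathbb R^M$ feed a fully connected head of any depth, with sigmoid, tanh, SiLU or GELU activations. Let $w$ be the smallest width in the head, where $K$ labels count as width $K-1$. For almost all head weights, full-dimensional encoder representations are identifiable up to an affine map if and only if $M<w$. Among models of the same architecture, $M+2$ labels then also identify every later layer, however wide. If $w\ge 3M-1$, every analytic encoder is affinely recoverable, even when its range is only a curve. The proof rests on Ax's theorem on functional transcendence.

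## 1 Introduction

Features used for transfer and probing are often taken from the interior of a network. Such features are reproducible only if the network's predictions determine them, at least up to a linear map.

Roeder et al. (2020) established this for the last layer. Marconato et al. (2025) removed their diversity condition by describing the part of the last layer that is determined, and Nielsen et al. (2026) proved stability bounds. These arguments use the fact that the logits lie in a linear subspace. Behind a nonlinear head, the logits instead lie on a curved manifold, which a flexible encoder might parameterize in many ways. For hidden layers of neural networks, the best general guarantee we know is approximate: its error bound vanishes only when the head is a local isometry (Nelson et al., 2026).

We show that this manifold determines its own parameterization up to an affine map.

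- Section 2 extends the model family of Roeder et al. by placing a deep head between the representation and the softmax.
- Section 3 proves that a layer narrower than all later layers is linearly identifiable, for almost all head weights. The competing head may have any widths and weights. The theorem also covers unequal representation dimensions, low-dimensional data and finite sets of inputs.
- Section 4 gives consequences for classifiers, token predictors and autoencoders. The number of labels needed to identify the *last* layer is governed by an earlier bottleneck, and no longer by the last layer's width.
- Section 5 proves that the width condition is sharp for full-dimensional representations.

## 2 Model Family

### 2.1 Data Model

Inputs $x$ lie in an arbitrary set $\mathcal X$, and labels lie in $\mathbf S=\{y_0,\dots,y_{K-1}\}$ with $K\ge2$. We use only ratios of label probabilities. If candidate sets are larger or random, $\mathbf S$ can be any $K$ labels that occur together as candidates for the inputs considered.

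### 2.2 Discriminative Form with a Nonlinear Head

The activation is $\sigma(t)=t^\kappa G(t)$, with one of the following choices. Here $\Phi$ is the standard normal distribution function.

| Activation | $\kappa$ | Gate $G(t)$ |
|---|---|---|
| sigmoid | 0 | $1/(1+e^{-t})$ |
| tanh | 0 | $\tanh t$ |
| SiLU | 1 | $1/(1+e^{-t})$ |
| GELU | 1 | $\Phi(t)$ |

Put $\tau(t)=t^\kappa G'(t)$. In each case $G'>0$, and $\sigma,\sigma'>0$ on $(0,\infty)$.

A model consists of an *encoder* $f:\mathcal X\to\mathbb R^M$ and a *head* with $L\ge1$ hidden layers:

$$h_0(z)=z,\qquad u_\ell=W_\ell h_{\ell-1}+b_\ell\in\mathbb R^{n_\ell},\qquad h_\ell=\sigma(u_\ell),$$

$$p(y\mid x)\propto\exp\big(g(y)^\top h_L(f(x))+c(y)\big).\tag{1}$$

The family of Roeder et al. corresponds to $L=0$. Model (1) also belongs to their family when $h_L\circ f$ is taken as the representation.

Write $H=u_{L+1}=W_{L+1}h_L+b_{L+1}$ for the log-odds against $y_0$. The rows of $W_{L+1}$ are $g(y_i)-g(y_0)$. Set

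$$n_{L+1}=K-1,\qquad w=\min(n_1,\dots,n_{L+1}),\qquad N_k=n_1+\dots+n_k,$$

and let $u_{\le k}$ be the concatenation of $u_1,\dots,u_k$.

## 3 Model Identifiability

### 3.1 Extending Identifiability to Hidden Layers

We compare a *reference* $(f^*,H^*)$ with a *competitor* $(f',H')$ of the same depth and activation. The competitor's encoder takes values in $\mathbb R^{M'}$, and its hidden widths and weights are arbitrary. Unprimed symbols refer to the reference. The predictions agree at $x$ exactly when

$$H'(f'(x))=H^*(f^*(x)).\tag{2}$$

**Definition 1.** The representation $f^*$ is *linearly recoverable* from $f'$ on a set of inputs if $f^*=\alpha\circ f'$ there, for an affine map $\alpha$. The two are *linearly equivalent* if $\alpha$ is invertible.

The offset in $\alpha$ is unavoidable, because $b_1$ can absorb a translation.

We use some standard tame geometry. The functions $\exp$ and $\Phi$ are definable in the Pfaffian closure of the real field. This structure is o-minimal (Speissegger, 1999) and has analytic cell decomposition (Lion and Speissegger, 2000). Thus every definable set is a finite union of cells, each analytically diffeomorphic to an open box or a point. Projection to an initial group of coordinates maps a cell submersively onto a cell.

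"Dimension" of a set means the dimension of a definable set. It obeys the usual fibre-dimension formula, and a definable subset of $\mathbb R^n$ of dimension less than $n$ has Lebesgue-null closure (van den Dries, 1998, Chapter 4).

### 3.2 Identifiability Analysis

Our diversity condition concerns the reference head alone. Move its input in direction $\xi$, and shift the argument of each gate $G$ at rate $e_{\ell,i}$. The first-order response at $z$ is

$$\dot h_0=\xi,\qquad \dot u_\ell=W_\ell\dot h_{\ell-1},\qquad \dot h_\ell=\sigma'(u_\ell)\odot\dot u_\ell+\tau(u_\ell)\odot e_\ell.\tag{3}$$

The *diversity condition* has three parts.

**(D1)** Let $0\le k\le L$ and $0\le s<M$ be integers. Let $E$ be a subspace of $\mathbb Q^{N_k}$, and let $Q$ be a rational $m\times N_{k+1}$ matrix whose last $n_{k+1}$ columns have rank $m$. Consider the points $z$ at which every unit in the support of $E$ has nonzero preactivation. At all such points outside a set of dimension less than $M-s$, the map

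$$J:\mathbb R^M\times\mathbb RE\to\mathbb R^m,\qquad J(\xi,e)=Q\dot u_{\le k+1},$$

has rank at least $\min(M+\dim E,\ m-s,\ w-s)$.

**(D2)** In each hidden layer $\ell$, no two preactivations agree up to sign as functions of $z$. For each nonempty set $I$ of its units, $\sum_{i\in I}(W_{\ell+1})_{1i}u_{\ell,i}$ is nonconstant.

**(D3)** If $M<n_1$, then $(\Pi-\mathrm{Id})b_1$ lies outside the column space of $W_1$ for every signed permutation matrix $\Pi\ne\mathrm{Id}$.

Section 3.3 shows that the condition holds for almost all weights and biases, in every architecture.

**Theorem 1.** *Let the reference head satisfy the diversity condition.*

**(a)** *Suppose that $1\le d\le M$ and*

$$M'+2(M-d)<w.\tag{4}$$

*There are a set $Z\subset\mathbb R^M$ of dimension less than $d$ and finitely many affine maps $\alpha_j$, all depending only on the two heads, such that*

$$p'(\cdot\mid x)=p^*(\cdot\mid x),\quad f^*(x)\notin Z\quad\Longrightarrow\quad f^*(x)=\alpha_j(f'(x))\text{ for some }j.$$

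**(b)** *Suppose in addition that $\mathcal X$ is a connected analytic manifold, both encoders are analytic, and the Jacobian of $f^*$ has rank at least $d$ somewhere. If the predictions agree on a set of positive measure, then $f^*=\alpha\circ f'$ on all of $\mathcal X$, for one affine map $\alpha$.*

**(c)** *Suppose that $M'=M<w$, with arbitrary encoders. There is a null set $Z_0$, depending only on $H^*$, with the following property. If the predictions agree on $\mathcal X_0\subseteq\mathcal X$ and $f^*(\mathcal X_0)$ is not null, then there is an invertible affine $\alpha$ such that*

$$H'=H^*\circ\alpha,\qquad f^*(x)=\alpha(f'(x))\quad\text{for all }x\in\mathcal X_0\text{ with }f^*(x)\notin Z_0.$$

*If the hidden widths also agree, there are signed permutation matrices $\Pi_\ell$ and vectors $a_\ell$ such that, at these inputs,*

$$h'_\ell=\Pi_\ell h^*_\ell+a_\ell\quad(1\le\ell\le L),\qquad g'(y)-g'(y_0)=\Pi_L\big(g^*(y)-g^*(y_0)\big).$$

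**(d)** *In (c), fix the competitor's widths, and let $P$ be the number of parameters in its head. If $n>P$, the conclusions hold for $\mathcal X_0=\{x_1,\dots,x_n\}$ whenever $(f^*(x_1),\dots,f^*(x_n))$ avoids a null subset of $\mathbb R^{nM}$. This null set does not depend on the competitor's weights or on either encoder.*

The proof differentiates (2) using algebraic derivations that violate the chain rule at selected gates. Let $C$ be an analytic cell, $\mathcal O$ its ring of real-analytic functions, and $F$ the fraction field of $\mathcal O$. A *derivation* is an $\mathbb R$-linear map $D:F\to F$ satisfying the product rule. Its *defect* at $u\in\mathcal O$ is

$$\delta_D(u)=\frac{D(G(u))}{G'(u)}-Du.$$

The defect is $F$-linear in $D$. It vanishes for the partial derivatives in coordinates on $C$. By the product rule,

$$D(\sigma(u))=\sigma'(u)Du+\tau(u)\delta_D(u).\tag{5}$$

**Lemma 1.** *Let $\mathcal U\subset\mathcal O$ be finite, and let $\lambda:\mathcal O\to\mathbb Q$ be $\mathbb Q$-linear and zero on constants. Then some derivation satisfies $\delta_D=\lambda$ on $\mathcal U$. For $G=\Phi$, it suffices that $\lambda$ is odd and zero on constants.*

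Appendix A derives the lemma from Ax's theorem.

**Proof of Theorem 1(a).** Partition

$$\Gamma=\{(z,z'):H^*(z)=H'(z')\}$$

into analytic cells. Let $Z$ be the union of those cell projections to $\mathbb R^M$ that have dimension less than $d$. It suffices to show that $z$ is an affine function of $z'$ on each remaining cell $C$.

Put $s=M-d$. Regard the coordinates of $z,z'$ and all preactivations as elements of $\mathcal O$. Let $\mathcal U$ consist of the hidden preactivations of both heads.

*Step 1: derivations that respect the competitor's first $k$ layers.* For $1\le k\le L$, make the following definitions.

- $V_k$ is the $\mathbb Q$-span of the real constants and the entries of $u'_{\le k}$.
- $\Lambda_k$ is the space of $\mathbb Q$-linear maps $\mathcal O\to\mathbb Q$ that vanish on $V_k$.
- $E_k=\{\lambda(u_{\le k}):\lambda\in\Lambda_k\}\subseteq\mathbb Q^{N_k}$.
- $\mathcal D_k$ is the $F$-span of the derivations whose defect on $\mathcal U$ agrees with some $\lambda\in\Lambda_k$.

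Then $\mathcal D_{k+1}\subseteq\mathcal D_k$. For rational $q$,

$$q\perp E_k\iff q^\top u_{\le k}\in V_k.\tag{6}$$

Applying (5) layer by layer in the competitor gives

$$D\in\mathcal D_k,\quad Dz'=0\quad\Longrightarrow\quad Du'_{\le k+1}=0.\tag{7}$$

Define the $F$-linear map

$$T_k:\mathcal D_k\to F^M\times FE_k,\qquad T_kD=\big(Dz,\ \delta_D(u_{\le k})\big).$$

Its second component is onto by Lemma 1. The partial derivatives lie in $\mathcal D_k$ and have zero defect, and their values on $z$ span a space of dimension at least $d$. Hence

$$\operatorname{rank}T_k\ge d+\dim E_k.\tag{8}$$

By (5), running recursion (3) with $(\xi,e)=T_kD$ produces $\dot u_{\le k+1}=Du_{\le k+1}$.

*Step 2: downward induction.* We prove, for $k=L,\dots,1$, that

$$D\in\mathcal D_k,\quad Dz'=0\quad\Longrightarrow\quad T_kD=0.\tag{9}$$

We will construct an integer $a\ge0$ and a matrix $Q$ as in (D1), with $m=n_{k+1}-a$ rows. The associated map $J$ on $F^M\times FE_k$ will satisfy, for $D\in\mathcal D_k$,

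$$Dz'=0\ \Longrightarrow\ JT_kD=0,\qquad\text{and}\qquad \operatorname{rank}J\le M'+s-a.\tag{10}$$

First we check that (10) implies (9). Units in the support of $E_k$ are nonconstant on $C$, so their preactivations are all nonzero on a dense open subset of $C$. The projection of that subset has dimension at least $d$. It therefore contains a point where the bound in (D1) holds, and so, over $F$,

$$\operatorname{rank}J\ge\min(M+\dim E_k,\ m-s,\ w-s).$$

By (4),

$$M'+s-a<w-s-a\le\min(m-s,\ w-s).$$

Thus $J$ has rank $M+\dim E_k$ and is injective. This gives (9).

For $k=L$, take $a=0$ and $Q=[\,0\ \ \mathrm{Id}\,]$. Then $JT_LD=Du_{L+1}=Du'_{L+1}$, which vanishes when $Dz'=0$ by (7). So $JT_L$ has rank at most $M'$. By (8), the image of $T_L$ has codimension at most $s$. This proves (10).

Now let $k<L$, and assume (9) for $k+1$. Put

$$E^0=\{e\in E_{k+1}:e_{\le k}=0\},\qquad a=\dim E^0.$$

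The last blocks of the vectors in $E_{k+1}^\perp$ form the annihilator of $E^0$ in $\mathbb Q^{n_{k+1}}$. We can therefore choose the $m=n_{k+1}-a$ rows of $Q$ in $E_{k+1}^\perp$ with independent last blocks. By (6), the entries of $Qu_{\le k+1}$ lie in $V_{k+1}$. The first assertion of (10) follows from (7).

For the rank bound, set

$$\mathcal A=\{D\in\mathcal D_{k+1}:\delta_D(u_{\le k})=0\},\qquad \mathcal A_0=\{D\in\mathcal A:Dz=0\},$$

and let $r=\dim\{Dz:D\in\mathcal A\}$. The space $\mathcal A$ contains the partial derivatives, and it realizes every defect vector in $E^0$. Hence $\dim T_{k+1}\mathcal A\ge d+a$, and $\dim T_{k+1}\mathcal A_0\ge d+a-r$. The induction hypothesis gives

$$\dim\{Dz':D\in\mathcal A_0\}\ge d+a-r.$$

The map $JT_k$ factors through $D\mapsto Dz'$ and vanishes on $\mathcal A_0$. Its rank is therefore at most $M'-(d+a-r)$.

The image of $T_k$ projects onto $FE_k$ and contains $(Dz,0)$ for all $D\in\mathcal A$. Its codimension is therefore at most $M-r$. Adding the two bounds,

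$$\operatorname{rank}J\le M'-(d+a-r)+(M-r)=M'+s-a.$$

This proves (10) and completes the induction.

*Step 3: the first layer.* Equations (8) and (9) give

$$d+\dim E_k\le M'\qquad(1\le k\le L).\tag{11}$$

Together with (4), this gives $w>M$ and $n_1-\dim E_1>M$. Let the rows of $Q$ be a basis of $E_1^\perp$. By (D1) with $k=s=0$, the matrix $QW_1$ has rank $M$. By (6), the entries of $Q(W_1z+b_1)$ lie in $V_1$, so they are affine functions of $z'$. A left inverse of $QW_1$ now expresses $z$ as an affine function of $z'$. $\square$

**Proof of Theorem 1(b).** Outside a null set, $f^*$ is locally a submersion onto a manifold of dimension at least $d$. The set $Z$ is null in each such manifold, so $(f^*)^{-1}(Z)$ is null. By (a), one of the analytic maps $f^*-\alpha_j\circ f'$ vanishes on a set of positive measure. It therefore vanishes on $\mathcal X$. $\square$

Appendix B deduces (c) and (d) from (11).

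**Remark.** If the competitor has depth $L+j$, define $V_k$ using its first $k+j$ layers. The same proof gives (a) and (b) with $f'$ replaced by the concatenation $(f',h'_1,\dots,h'_j)$, under the same condition (4).

### 3.3 Discussion of the Diversity Condition

**Proposition 1.** *In every architecture, the diversity condition holds for Lebesgue-almost all weights and biases.*

**Proof.** There are countably many choices of $(k,s,E,Q)$ in (D1), so fix one. Let $r=\min(M+\dim E,m-s,w-s)$. We may assume $r\ge1$. Fix an $r$-dimensional subspace $Y$ of $\mathbb R^M\times\mathbb RE$. If $\operatorname{rank}J<r$, then $J$ annihilates a unit vector of $Y$.

Fix $z$ and a unit vector $(\xi,e)\in Y$. Consider the head parameters for which $J(\xi,e)=0$ and the preactivations in the support of $E$ are nonzero. We claim that this set has codimension at least $\min(m,w)$.

The vectors $\dot h_0,\dots,\dot h_k$ cannot all vanish, since (3) would then give $\xi=0$ and $e=0$. Two cases remain.

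- Suppose $\dot h_k\ne0$. Given the first $k$ layers, $J(\xi,e)=0$ imposes $m$ independent affine equations on $W_{k+1}$.
- Suppose $\dot h_{\ell-1}\ne0$ and $\dot h_\ell=0$ for some $1\le\ell\le k$. Given the earlier layers, each equation $\dot h_{\ell,i}=0$ is analytic and involves only the parameters of unit $i$. It is nontrivial, because we can vary $\dot u_{\ell,i}$ while adjusting the bias to keep $u_{\ell,i}=1$. These equations have codimension at least $n_\ell\ge w$.

This proves the claim. Let the head have $P^*$ parameters. The set of all such triples of parameters, point and unit vector has dimension at most

$$P^*+M+(r-1)-\min(m,w)\le P^*+M-s-1.$$

For almost all parameters, its fibre has dimension less than $M-s$. This proves (D1).

For (D2) and (D3), it suffices that finitely many analytic functions of the parameters be nonzero. We check that none vanishes identically. This is clear for $u_{\ell,i}(0)\pm u_{\ell,j}(0)$ with $i\ne j$. Next, take all weights equal to $1$, and choose biases that make every preactivation equal to $1$ at $z=0$. Each sum in (D2) then has positive derivative in $z_1$ at $0$. Finally, if $n_1>M$ and $\Pi\ne\mathrm{Id}$, the matrix $[\,W_1\ \ (\Pi-\mathrm{Id})b_1\,]$ has rank $M+1$ for some $W_1,b_1$. $\square$

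Some restriction on the weights is necessary. Take $M=L=1$ and the sigmoid, with all first-layer weights equal to $1$. Under the substitution $z=\log(1+e^{z'})$, each $\sigma(z+b)$ is an affine function of $\sigma(z'+b-\log(1+e^b))$. This is a nonlinear ambiguity at every width.

Condition (D1) is arithmetic and can fail at rational weights. For fixed widths of both heads, however, the assertions about heads in Appendix B.2 are first-order statements about the reference parameters. Their exceptional set is definable and null, so its closure is null. For any fixed pair of architectures, (c) and (d) therefore hold on an *open* set of full measure.

## 4 Varieties of Linearly Identifiable Models

**Supervised classification.** The theorem of Roeder et al. needs $K\ge n_L+1$ labels to identify the last layer. With fewer labels, Marconato et al. identify a projection of dimension at most $K-1$, which is optimal for an unrestricted feature map.

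Theorem 1(c) uses the form of the final layers to do better. If they follow a narrower, full-dimensional layer of width $M$, then $M+2$ labels identify all $n_L$ features and the label-embedding differences. For example, ten classes suffice for an eight-dimensional bottleneck followed by any number of layers of width $1024$.

**Low-dimensional data.** Take $M'=M$ and $w\ge3M-1$. Theorem 1(b) then applies with $d=1$ to every nonconstant analytic encoder, and recovery of a constant encoder is trivial. The encoders need not be generic, and they may depend on the head weights. If the range of $f^*$ lies in no affine hyperplane, $\alpha$ is invertible. Analytic encoders include networks built from convolutions, softmax attention, skip connections and the four activations above.

**Token prediction.** For discrete inputs, the range of the encoder is always null. Theorem 1(d) still applies: agreement on $P+1$ contexts with generic representations is enough. The size of the encoder does not enter this count.

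**Autoencoders and regression.** The proof uses only equation (2). It therefore applies to any two networks with equal vector outputs. In particular, a generic decoder with $M+1$ outputs and hidden widths above $M$ determines full-dimensional latent coordinates up to an affine map.

## 5 Sharpness of the Width Condition

For $d=M$, condition (4) reads $M'<w$. It cannot be weakened, even for analytic encoders and equal hidden widths.

**Theorem 2.** *Let the reference head satisfy (D2), let $M'\ge w$, and let $B\subset\mathbb R^M$ be a bounded open ball. There are a competitor head with the same hidden widths and an analytic map $\psi:B\to\mathbb R^{M'}$ such that $H'\circ\psi=H^*$ on $B$, but no affine $\alpha$ satisfies $z=\alpha(\psi(z))$ on a set of positive measure.*

Thus $f'=\psi\circ f^*$ reproduces the predictions of any encoder with values in $B$. If the range of $f^*$ is not null, $f^*$ is not linearly recoverable from $f'$, even piecewise.

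**Proof.** Choose $k$ with $n_k=w$, and put $j=\min(k,L)$. Let $v=h_k$ if $k\le L$, and $v=H^*$ otherwise. Reorder its entries so that $1,v_1,\dots,v_r$ is a basis of the span of $1$ and all the entries. Then $r\le w$, and $u_{j+1}$ is an affine function of $v_1,\dots,v_r$.

The $j$-fold iterate $\sigma_j$ of $\sigma$ has positive derivative at $1$. For small $\varepsilon>0$, use its local inverse to define on $B$

$$\psi_i=\sigma_j^{-1}\big(\sigma_j(1)+\varepsilon v_i\big)\quad(i\le r),\qquad \psi_i=0\quad(r<i\le M').$$

Let the competitor pass the first $r$ coordinates through $j$ layers with unit weights and zero biases. It obtains $\sigma_j(1)+\varepsilon v_i$. It can then form $u_{j+1}$ and copy the remaining reference layers. Hence $H'\circ\psi=H^*$.

Each $v_i$ is an affine function of $h_j$. By Lemma 3 in Appendix B, the functions $1,z_1,v_1,\dots,v_r$ are linearly independent. As $\varepsilon\to0$, we have $\sigma_j'(1)(\psi_i-1)/\varepsilon\to v_i$ uniformly on $B$. So $1,z_1,\psi_1,\dots,\psi_r$ are linearly independent for small $\varepsilon$. By analyticity, they remain independent on every subset of positive measure. $\square$

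Theorem 1 is also false for ReLU. When $M=L=1$, composing a ReLU head with any piecewise affine bijection of $\mathbb R$ with finitely many pieces gives another ReLU head of depth one.

## 6 Related Work

The theorem of Roeder et al. (2020) grew out of nonlinear ICA (Hyvärinen et al., 2019) and is close to a result of Khemakhem et al. (2020). Marconato et al. (2025) characterize all last-layer representations that give the same distribution, and Nielsen et al. (2026) bound last-layer dissimilarity by a logit distance. These results need no assumption on how the features are computed. Ours assumes a particular form for the final layers, and in return identifies earlier layers and needs fewer labels.

The closest result on hidden layers is Theorem 1 of Nelson et al. (2026). It gives identifiability up to a rigid motion and an error controlled by the decoder's local bi-Lipschitz constant. Our conclusion is exact, up to an affine map, and needs no metric constraint.

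The closest exact result is the affine identification theorem of Ahuja et al. (2023). It treats polynomial decoders of degree $q$ whose coefficient matrix has full column rank, with latent support of nonempty interior. The rank condition requires at least $\binom{M+q}{q}$ outputs. We treat deep networks with $M+1$ outputs, and also lower-dimensional supports under (4). Kivva et al. (2022) obtain affine identifiability for piecewise affine decoders by assuming a Gaussian mixture prior.

Sussmann (1992), Fefferman (1994), and Vlačić and Bölcskei (2021) recover a network's weights from its input–output map. In our problem the head's input is unobserved. The main step is to recover it, and the matching of units in Appendix B is then of this classical kind. The dimension count for part (d) follows the idea of Sontag (2002).

Constructing derivations from Ax's theorem is standard in exponential algebra. The exponential case of Lemma 1 is essentially Fact 6.4 of Kirby (2010). For GELU we adapt Ax's method of differential forms, in the spirit of Blázquez-Sanz et al. (2021), and finish with Liouville's classical argument that the Gaussian integral is not elementary.

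## 7 Conclusion

For four common smooth activations and almost all head weights, a full-dimensional layer behind a fully connected head is linearly identifiable exactly when it is narrower than everything after it. Greater width extends the guarantee to data of any intrinsic dimension.

We do not know whether the factor $2$ in (4) is needed when $d<M$. Our results assume exact agreement of predictions and give no stability rate. They allow attention, normalization and skip connections in the encoder, but not in the head.

## Appendix A: Proof of Lemma 1

Let $\Omega$ be the space of Kähler differentials of $F$ over $\mathbb R$, with differential $\mathrm d$. Derivations are the $F$-linear functionals on $\Omega$. In characteristic zero, the span of $\mathrm da_1,\dots,\mathrm da_n$ has dimension $\operatorname{trdeg}_{\mathbb R}\mathbb R(a_1,\dots,a_n)$. The common kernel of the partial derivatives on $F$ is $\mathbb R$.

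We use the following result (Ax, 1971, Theorem 3; also Kirby, 2010, Theorem 5.1).

> **Ax's theorem.** Let $\Delta$ be a set of derivations of a field of characteristic zero, with common kernel $k$. Suppose $v_1,\dots,v_n$ are $\mathbb Q$-linearly independent modulo $k$. Suppose nonzero $y_1,\dots,y_n$ satisfy $Dy_i=y_iDv_i$ for all $D\in\Delta$. Then
> $$\operatorname{trdeg}_k k(v,y)\ge n+\operatorname{rank}(Dv_i)_{D\in\Delta,\,i\le n}.$$

### A.1 Sigmoid, tanh and SiLU

For $v\in\mathcal O$, put $\omega(v)=e^{-v}\mathrm d(e^v)-\mathrm dv$. This map is $\mathbb Q$-linear and zero on constants.

Suppose $v_1,\dots,v_n$ are $\mathbb Q$-independent modulo constants. We claim that $\omega(v_1),\dots,\omega(v_n)$ are $F$-independent. Let $\Delta$ consist of all derivations that annihilate these forms. It contains the partial derivatives, so its common kernel is $\mathbb R$.

As $D$ ranges over all derivations, the vectors $(Dv_i,D(e^{v_i}))_i$ form a space of dimension $t=\operatorname{trdeg}_{\mathbb R}\mathbb R(v,e^v)$. The forms $\omega(v_i)$ cut out a subspace of dimension $r=\operatorname{rank}(Dv_i)_{D\in\Delta}$. Ax's theorem gives $t-r\ge n$, which proves the claim. In particular,

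$$\omega(v)=0\iff v\text{ is constant}.\tag{12}$$

Now take the $v_i$ to be a basis of the $\mathbb Q$-span of $\mathcal U$ modulo constants. Choose $D$ with $\langle D,\omega(v_i)\rangle=\lambda(v_i)$. For these three activations, $G(u)$ is a rational function of $e^u$, so

$$\mathrm d(G(u))=G'(u)\big(\mathrm du+\omega(u)\big).$$

Hence $\delta_D(u)=\langle D,\omega(u)\rangle=\lambda(u)$ on $\mathcal U$. $\square$

### A.2 GELU

For $G=\Phi$, every defect is odd and zero on constants. It therefore suffices to prove the following claim. If $u_1,\dots,u_n\in\mathcal O$ are nonconstant and distinct up to sign, then the forms

$$\eta_i=\mathrm d\Phi_i-\phi_i\,\mathrm du_i,\qquad \Phi_i=\Phi(u_i),\quad \phi_i=\Phi'(u_i),$$

are $F$-independent.

Put $\omega_i=\omega(-u_i^2/2)=\mathrm d\phi_i/\phi_i+u_i\,\mathrm du_i$ and $\zeta_i=\eta_i-\Phi_i\omega_i$. Direct calculation gives

$$\mathrm d\omega_i=0,\qquad \mathrm d\zeta_i=\omega_i\wedge\zeta_i.\tag{13}$$

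Each partial derivative annihilates $\omega_i$ and $\zeta_i$. By (13) and Cartan's formula, the Lie derivatives of these forms along each partial derivative vanish.

Let $\mathcal W$ be the real span of all the $\omega_i$ and $\zeta_i$. Forms in $\mathcal W$ that are $\mathbb R$-independent are $F$-independent. Indeed, take a shortest $F$-linear relation and normalize one coefficient to $1$. Each Lie derivative gives a shorter relation, which must be trivial. All coefficients are therefore real. It follows that every real linear functional $\mu$ on $\mathcal W$ extends to an $F$-linear functional on $\Omega$.

Suppose the $\eta_i$ are dependent, and let $\mathcal W_0$ be the real span of the $\omega_i$. The $\zeta_i$ together with a basis of $\mathcal W_0$ are then $F$-dependent, hence $\mathbb R$-dependent. So there is a nonzero real vector $c$ with

$$\sum_i c_i\zeta_i\in\mathcal W_0.$$

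Choose $c$ with minimal support $I$, and assume $1\in I$. Applying $\mathrm d$ gives $\sum_i c_i\omega_i\wedge\zeta_i=0$. Contracting with any $\mu$ gives

$$\sum_i c_i\mu(\omega_i)\zeta_i=\sum_i c_i\mu(\zeta_i)\omega_i\in\mathcal W_0.\tag{14}$$

By minimality, $\mu(\omega_i)=\mu(\omega_1)$ for all $i\in I$ and all $\mu$. Hence $\omega_i=\omega_1$ for $i\in I$.

Write $u=u_1$. By (12), $\omega_1\ne0$ and $u_i^2=u^2+k_i$ for real constants $k_i$. Since $\mathcal O$ is an integral domain, $k_i\ne0$ for $i\ne1$. Also $\phi_i=\gamma_i\phi_1$ for real constants $\gamma_i$, with $\gamma_1=1$.

Taking $\mu(\omega_1)=1$ in (14) gives $\sum_i c_i\zeta_i=c_0\omega_1$ for some real $c_0$. Set $\rho=(c_0+\sum_i c_i\Phi_i)/\phi_1$. Expanding this relation gives

$$\mathrm d\rho=\Big(u\rho+\sum_{i\in I}c_i\gamma_i\frac{u}{u_i}\Big)\mathrm du.$$

Thus $\rho$ is algebraic over $\mathbb R(u)$.

Take the normalized trace from $\mathbb R(u,\rho,(u_i)_{i\in I})$ to $\mathbb R(u)$. It commutes with differentiation in $u$. It sends $1/u_i$ to zero for $i\ne1$, because $u^2+k_i$ is not a square in $\mathbb R(u)$. The trace $R$ of $\rho$ is therefore a rational function satisfying

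$$R'-uR=c_1\ne0.$$

A complex pole of $R$ would give an uncancelled pole of $R'$, so $R$ is a polynomial. If $R\ne0$, the left side has positive degree. If $R=0$, it vanishes. Both are impossible. $\square$

## Appendix B: Section 3.2 Continued, Parts (c) and (d)

### B.1 Independence of Hidden Units

In this subsection, $\mathcal O$ consists of the analytic functions of $z\in\mathbb R^M$. Fix any head with input $z$. Let $V_\ell$ be the $\mathbb Q$-span of the real constants and its preactivations through layer $\ell$, with $V_0=\mathbb R$.

**Lemma 2.** *Let $1\le\ell\le L$ and $v_1,\dots,v_r\in V_\ell$. Suppose $v_1\notin V_{\ell-1}$ and $v_j\ne\pm v_1$ for $j>1$. If a real combination $\sum_jc_j\sigma(v_j)$ lies in the real span of $V_\ell$ and $z_1,\dots,z_M$, then $c_1=0$.*

**Proof.** For GELU, set $\lambda(\pm v_1)=\pm1$ and $\lambda=0$ elsewhere. For the other activations, choose a $\mathbb Q$-linear $\lambda$ with $\lambda(V_{\ell-1})=0$ and $\lambda(v_1)=1$.

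Apply Lemma 1 to the $v_j$ and the head's preactivations. Subtract a combination of partial derivatives so that $Dz=0$. By (5), $D$ annihilates $V_\ell$, and hence also $\sum_jc_j\sigma(v_j)$. For GELU this says $c_1\tau(v_1)=0$, so $c_1=0$.

In the other cases, $G'$ is a polynomial in $G$. Applying $D$ repeatedly gives

$$\sum_jc_jv_j^\kappa\lambda(v_j)^mG^{(m)}(v_j)=0\qquad(m\ge1).$$

Fix $z$ with $v_1(z)\ne0$ and $v_j(z)\ne\pm v_1(z)$ for $j>1$. Then

$$t\mapsto\sum_jc_jv_j(z)^\kappa G\big(v_j(z)+\lambda(v_j)t\big)$$

is constant.

Sussmann (1992) proved that $1$ and the functions $\tanh(a_jt+b_j)$ are linearly independent when all $a_j\ne0$ and the pairs $(a_j,b_j)$ are distinct up to sign. The same holds for the sigmoid, which equals $(1+\tanh(t/2))/2$. After grouping arguments that agree up to sign, the first term stands alone. Hence $c_1=0$. $\square$

**Lemma 3.** *Suppose the reference satisfies (D2), and the entries of $u_\ell$ lie in $V_\ell$ for all $\ell\le L$. Then no entry of $u_\ell$ lies in $V_{\ell-1}$. Moreover, (D2) alone implies that $1,z_1,\dots,z_M,h_{\ell,1},\dots,h_{\ell,n_\ell}$ are linearly independent for each hidden layer $\ell$.*

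**Proof.** By (D2), all hidden preactivations are nonconstant. This settles $\ell=1$. Suppose the first assertion holds for $\ell<L$ and $u_{\ell+1,i}\in V_\ell$. Applying Lemma 2 to each unit of layer $\ell$ shows that row $i$ of $W_{\ell+1}$ vanishes. Then $u_{\ell+1,i}$ is constant, a contradiction.

For the second assertion, define $V_\ell$ using the reference itself, and apply Lemma 2 again. $\square$

### B.2 Completion of the Proof

Let $M'=M<w$, and suppose some cell of $\Gamma$ has an $M$-dimensional projection.

**The heads agree up to an affine map.** The proof of (a), with $d=M$, gives $z=\alpha(z')$ on this cell. The image of $\alpha$ contains an open set, so $\alpha$ is invertible. By analyticity, $H'=H^*\circ\alpha$ everywhere.

Substitute $z'=\alpha^{-1}(z)$, and define $V_\ell$ using the competitor. By (11), every $E_\ell$ is zero. By (6) and analyticity, the entries of $u_\ell$ lie in $V_\ell$ as functions on $\mathbb R^M$. So Lemma 3 applies.

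**The later layers agree.** Fix a hidden layer $\ell$, and write $\beta_i=(W_{\ell+1})_{1i}$. These coefficients are nonzero by (D2). We have $u_{\ell+1,1}\in V_{\ell+1}$; for $\ell=L$, this follows from equality of the outputs. Hence, for some real $c_j$,

$$\sum_i\beta_i\sigma(u_{\ell,i})-\sum_jc_j\sigma(u'_{\ell,j})\in V_\ell.\tag{15}$$

By Lemmas 2 and 3, each $u_{\ell,i}$ equals $\pm u'_{\ell,j}$ for some $j$. If the widths agree, (D2) makes this a bijection. Thus $u'_\ell=\Pi_\ell u_\ell$ for a signed permutation matrix $\Pi_\ell$.

For sigmoid and tanh, $\sigma(-t)+\sigma(t)$ is constant. Hence $h'_\ell=\Pi_\ell h_\ell+a_\ell$.

For SiLU and GELU, $\sigma(-t)=\sigma(t)-t$. Renumber the competitor's units so that $u'_{\ell,i}=\pm u_{\ell,i}$, and let $I$ index the minus signs. Since $u_{\ell+1,1}$ equals a competitor preactivation in layer $\ell+1$ up to sign, we may choose the $c_j$ so that (15) is constant. It then reads

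$$\sum_i(\beta_i-c_i)\sigma(u_{\ell,i})+\sum_{i\in I}c_iu_{\ell,i}=\text{constant}.$$

Lemma 2 gives $c_i=\beta_i$, and (D2) forces $I=\varnothing$. So $h'_\ell=\Pi_\ell h_\ell$.

In all four cases, equality of the outputs and Lemma 3 give $W'_{L+1}\Pi_L=W_{L+1}$. This is the assertion about $g$.

**The reference head is injective off a null set.** Apply the preceding argument with $H'=H^*$. On any cell with full-dimensional projection, it gives

$$u_1(\alpha^{-1}(z))=\Pi_1u_1(z)\qquad\text{for all }z\in\mathbb R^M.$$

Evaluating at $0$ shows that $(\Pi_1-\mathrm{Id})b_1$ lies in the column space of $W_1$. By (D3), $\Pi_1=\mathrm{Id}$. By (D1), $W_1$ has rank $M$, so $\alpha$ is the identity.

Let $Z_0$ be the union of the projections of the other cells. It is null, and

$$z\notin Z_0,\quad H^*(\tilde z)=H^*(z)\quad\Longrightarrow\quad\tilde z=z.\tag{16}$$

**Proof of (c).** The projection of $\Gamma$ contains $f^*(\mathcal X_0)$, which is not null. So some cell has full-dimensional projection, and $H'=H^*\circ\alpha$. For $x\in\mathcal X_0$, we get $H^*(\alpha(f'(x)))=H^*(f^*(x))$. If $f^*(x)\notin Z_0$, then (16) gives $f^*(x)=\alpha(f'(x))$. The assertions about later layers and $g$ were proved above. $\square$

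**Proof of (d).** For competitor parameters $\theta'\in\mathbb R^P$, let $Y_{\theta'}$ be the projection of $\Gamma$ to $\mathbb R^M$. The definable set

$$\bigcup_{\theta':\ \dim Y_{\theta'}<M}(Y_{\theta'})^n$$

has dimension at most $P+n(M-1)<nM$, so it is null. If $(f^*(x_1),\dots,f^*(x_n))$ avoids it, every competitor that agrees at these inputs has $\dim Y_{\theta'}=M$. Some cell of $\Gamma$ then has full-dimensional projection, and the proof of (c) applies. $\square$
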